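\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathrm{zero}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Nonlinear Counterexamples and Sharp Parameter Thresholds\\ for the Symplectic Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Symplectic Proximal Point Algorithm of Yuan and Zhang depends on two positive parameters $r$ and $C$. Its theory requires $C\le r-1$, but much larger values of $C$ have been observed to be faster. We determine how far $C$ can be raised before convergence is lost, for maximally monotone operators that have a zero. In an infinite-dimensional Hilbert space and for $C>r$, the worst-case squared residual after $k$ iterations has the exact order $k^{2(C-r)-1}$. In such a space, the residual tends to zero for every operator if and only if $C\le r+1/2$. The worst case is nonlinear, since for $C>r$ linear operators obey the better bound $O(k^{C-r-1})$. The residual tends to zero for every operator on every finite-dimensional space if and only if $C\le r+1$. Above this value we construct an operator with a unique zero, in a dimension depending on $r$ and $C$, whose residual tends to infinity. Finally, for every $C>r$ we construct an operator on $\R^4$ whose iterates tend to infinity, although in finite dimension the iterates converge for every linear operator and every $C$.
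\end{abstract}

\section{Introduction}
The proximal point algorithm (PPA) \cite{rockafellar76} underlies many splitting methods of large-scale optimization, including the alternating direction method of multipliers (ADMM) \cite{eckstein92}. An improvement of the PPA therefore passes to all of these methods. The squared residual of the PPA decays like $1/k$ in the worst case \cite{gu20}. Halpern's iteration \cite{halpern67}, which pulls every iterate toward a fixed anchor, improves this to $O(1/k^2)$ \cite{kim21,lieder21}.

Methods derived from ordinary differential equations reach the rate $o(1/k^2)$. Two examples are the Fast K-M algorithm \cite{bot23} and the Symplectic Proximal Point Algorithm (SPPA) of Yuan and Zhang \cite{yuan23}. In the SPPA the anchor moves, with a step size governed by a parameter $C$. The experiments in \cite{yuan23} favor large values of $C$, including values far outside the range covered by the theory. This paper determines the values of $C$ at which the convergence guarantees break down.

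\subsection{Existing Results}
Let $\hh$ be a real Hilbert space. A subset of $\hh\times\hh$ is monotone if $\inner{a-b,x-p}\ge0$ for any two of its elements $(x,a)$ and $(p,b)$. Throughout, $A:\hh\to2^{\hh}$ is a maximally monotone operator whose set of zeros $\zero(A)$ is non-empty, and $J_A=(I+A)^{-1}$. Given $r>0$, $C>0$ and $z_0=x_0$, the SPPA is
\begin{equation}\label{eq:sppa}
\tilde x_{k+1}=\frac{k}{k+r}x_k+\frac{r}{k+r}z_k,\qquad x_{k+1}=J_A(\tilde x_{k+1}),\qquad z_{k+1}=z_k-\frac Cr a_{k+1},
\end{equation}
where $a_{k+1}=\tilde x_{k+1}-x_{k+1}\in A(x_{k+1})$ is the \emph{residual}. We write $R=\dist(x_0,\zero(A))$.

For $r>1$ and $0<C\le r-1$, it is proved in \cite{yuan23} that
\[
\norm{a_k}^2\le\frac{r^2(r-1)^2R^2}{C(r-1-C)k^2+Cr(r-1)k}.
\]
If $C<r-1$, then moreover $\norm{a_k}^2=o(1/k^2)$ and $\{x_k\}$ converges weakly to a zero of $A$. Later work keeps this restriction. Eliminating $z_k$ turns \eqref{eq:sppa} into the generalized Fast K-M recursion of Bo\c{t}, Chenchene and Fadili \cite{bot24}, applied to $J_A$ with $\alpha=r+1$ and $\theta=C+1$. Their main range $1<\theta<\alpha-1$ is then $0<C<r-1$. The adaptive SPPA of Zhang \cite{zhang26} also assumes $C<r-1$.

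The closest negative results use linear operators. A planar rotation attains the worst-case rate of the PPA \cite{gu20}. A rotation also shows that the little-$o$ rate of the differential equation in \cite{bot24} can fail at the ends of the parameter range.

We will use three classical facts. The first two are Theorem 20.21 and Proposition 20.38(ii) in \cite{bauschke17}, and the third is von Neumann's inequality \cite{neumann51}.

\begin{proposition}\label{prop:extension}
Every monotone subset of $\hh\times\hh$ is contained in the graph of a maximally monotone operator.
\end{proposition}

\begin{proposition}\label{prop:closed}
If $b_k\in A(p_k)$, $p_k\rightharpoonup p$ and $b_k\to0$, then $p\in\zero(A)$.
\end{proposition}

\begin{proposition}\label{prop:neumann}
If $T$ is a linear operator on a Hilbert space with $\norm T\le1$ and $P$ is a polynomial, then $\norm{P(T)}\le\max\{|P(\lambda)|:\lambda\in\mathbb C,\ |\lambda|\le1\}$.
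\end{proposition}

\subsection{Our Motivations and Contributions}
The last section of \cite{yuan23} asks for the convergence properties of \eqref{eq:sppa} when $r<1$ or $C>r-1$. It also reports a LASSO experiment with $r=2$ in which $C=10$ is much faster than $C=1$. Linear test problems seem to support such choices: in finite dimension the SPPA converges on them for every $C$ (Propositions \ref{prop:small} and \ref{prop:linear}). We show that nonlinear operators create three distinct thresholds. The following statements hold for all $r>0$ and $C>0$.

\begin{enumerate}
\item \emph{The threshold $r+\frac12$.} Let $\hh$ be infinite-dimensional. For $C>r$, the supremum of $\norm{a_k}^2/R^2$ over all $A$ and $x_0$ is $\Theta(k^{2(C-r)-1})$. The residual tends to zero for all $A$ and $x_0$ if and only if $C\le r+\frac12$ (Theorems \ref{thm:upper} and \ref{thm:lower}). For linear operators and $C>r$, the supremum is only $O(k^{C-r-1})$, so no rotation can detect this threshold.

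\item \emph{The threshold $r+1$.} The residual tends to zero for all $A$ and $x_0$ in all finite-dimensional spaces if and only if $C\le r+1$. The same condition characterizes convergence of $\{x_k\}$ for all finite-dimensional problems with a unique solution (Theorems \ref{thm:finite} and \ref{thm:divergent}). The dimension of the counterexample depends on $r$ and $C$.

\item \emph{The threshold $r$.} For every $C>r$ there is an operator on $\R^4$ that has a zero and for which $\norm{x_k}\to\infty$ (Theorem \ref{thm:four}). For $C\le r$, a short argument gives weak convergence in every Hilbert space (Proposition \ref{prop:small}).
\end{enumerate}

All our examples prescribe a trajectory and then apply Proposition \ref{prop:extension}, as is usual in performance estimation \cite{ryu20}. For the first two thresholds, the iterates are multiples of points on a curve in the unit sphere. This idea, with the Gaussian kernel, is due to Bauschke and Tung \cite{bauschke26}, who used it to build PPA trajectories that converge only weakly. Here the trajectory must also grow, carry the memory term of the SPPA, respect the initialization $z_0=x_0$ and, for the second threshold, lie in a finite-dimensional space. The example in $\R^4$ uses a different mechanism: a rotation confined to a thin cone pushes the iterates along the axis of the cone.

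\section{Running Average Perspective}
In this section we rewrite the SPPA and prove upper bounds. Put
\[
\gamma=C-r,\qquad t_k=k+r.
\]
The letter $c$ denotes positive constants that depend only on $r$ and $C$ and may change from one occurrence to the next.

A \emph{formal orbit} is a family of sequences satisfying \eqref{eq:sppa} and $z_0=x_0$, with the equation $x_{k+1}=J_A(\tilde x_{k+1})$ replaced by $x_{k+1}=\tilde x_{k+1}-a_{k+1}$. One may prescribe freely either $\{x_k\}$, or $x_0$ and $\{a_k\}$. A formal orbit in a product space is the same as a pair of formal orbits in the factors.

We call a formal orbit \emph{admissible up to time $N\le\infty$} if the pairs $(x_k,a_k)$, $1\le k\le N$, together with $(0,0)$, form a monotone set. By Proposition \ref{prop:extension}, its first $N$ steps are then generated by the SPPA for some maximally monotone $A$ with $0\in\zero(A)$.

\begin{lemma}\label{lem:average}
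Given a formal orbit, define $y_0=x_0$, $v_k=x_k-y_k$ and $y_{k+1}=y_k+\frac C{t_k}v_k$. Then
\begin{gather}
\tilde x_{k+1}=x_k+\frac{\gamma}{t_k}v_k,\qquad v_{k+1}=\frac k{t_k}v_k-a_{k+1},\qquad z_k=x_k+\frac\gamma r v_k,\label{eq:rec}\\
x_k=\frac rC z_k+\frac\gamma C y_k,\qquad y_{k+1}=\frac k{t_k}y_k+\frac r{t_k}z_k.\label{eq:convex}
\end{gather}
\end{lemma}
\begin{proof}
The third identity in \eqref{eq:rec} holds for $k=0$. If it holds for $k$, then the first two follow from the definitions, and
\[
x_{k+1}+\frac\gamma rv_{k+1}=x_k+\frac\gamma rv_k-\frac Cra_{k+1}=z_{k+1}.
\]
This proves \eqref{eq:rec} by induction. The identities \eqref{eq:convex} follow from $z_k-y_k=\frac Crv_k$.
\end{proof}

Thus $y_k$ is a running average of the iterates. It attracts $x_k$ when $C<r$ and repels it when $C>r$. Consider the Lyapunov functions and the dissipation
\[
\E(k)=\norm{x_k}^2+\frac\gamma C\norm{y_k}^2,\qquad \G(k)=\norm{x_k}^2-\frac\gamma C\norm{y_k}^2,\qquad D_k=2\inner{a_k,x_k}+\norm{a_k}^2.
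\]

\begin{lemma}\label{lem:energy}
Every formal orbit satisfies
\begin{align}
\E(k+1)-\E(k)+D_{k+1}&=\frac{2\gamma}{t_k}\left(\norm{x_k}^2-\norm{y_k}^2\right)+\frac{\gamma(\gamma+C)}{t_k^2}\norm{v_k}^2,\label{eq:E}\\
\G(k+1)-\G(k)+D_{k+1}&=\frac{\gamma}{t_k}\left(2-\frac r{t_k}\right)\norm{v_k}^2.\label{eq:G}
\end{align}
\end{lemma}
\begin{proof}
Take the sum and the difference of the identities
\begin{align*}
\norm{x_{k+1}}^2+D_{k+1}&=\norm{x_k}^2+\frac{2\gamma}{t_k}\inner{x_k,v_k}+\frac{\gamma^2}{t_k^2}\norm{v_k}^2,\\
\frac\gamma C\norm{y_{k+1}}^2&=\frac\gamma C\norm{y_k}^2+\frac{2\gamma}{t_k}\inner{y_k,v_k}+\frac{\gamma C}{t_k^2}\norm{v_k}^2.\qedhere
\end{align*}
\end{proof}

When proving upper bounds, we translate so that $0$ is the zero of $A$ nearest to $x_0$. Then $\norm{x_0}=R$ and $D_k\ge\norm{a_k}^2$. We first dispose of the case $C\le r$, where $\G$ plays the role of the auxiliary sequence $\G_1$ of \cite{yuan23}.

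\begin{proposition}\label{prop:small}
If $0<C\le r$, then $a_k\to0$ and $\{x_k\}$ converges weakly to a point in $\zero(A)$.
\end{proposition}
\begin{proof}
Since $\gamma\le0$, we have $\G(k)\ge\norm{x_k}^2$ and $\G(k+1)+\norm{a_{k+1}}^2\le\G(k)$. Hence $\{x_k\}$ is bounded and $a_k\to0$. Let $p$ and $p'$ be weak cluster points of $\{x_k\}$. They are zeros by Proposition \ref{prop:closed}, so the functions $\G$ centered at $p$ and at $p'$ both converge. Their difference is $-\frac{2r}C\inner{z_k,p-p'}$ plus a constant. By \eqref{eq:convex}, $\inner{y_k,p-p'}$ converges, and then so does $\inner{x_k,p-p'}$. Therefore $p=p'$.
\end{proof}

\textbf{In all remaining lemmas we assume $\gamma>0$.}

\begin{lemma}\label{lem:growth}
For the SPPA and $1\le j\le k$,
\begin{equation}\label{eq:growth}
\frac{\E(k)}{k^{2\gamma}}+\sum_{l=j+1}^k\frac{D_l}{l^{2\gamma}}\le c\,\frac{\E(j)}{j^{2\gamma}}\le cR^2.
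\end{equation}
Moreover, for $k\ge2$ and $m=\lfloor k/2\rfloor$,
\begin{equation}\label{eq:last}
\norm{a_k}^2\le\frac ck\sum_{j=m+1}^k\norm{a_j}^2+\frac c{k^2}\E(m)\le\frac ck\E(m).
\end{equation}
\end{lemma}
\begin{proof}
Since $\norm{v_k}^2\le(1+C/\gamma)\E(k)$, identity \eqref{eq:E} gives
\[
\E(k+1)+D_{k+1}\le\left(1+\frac{2\gamma}{t_k}+\frac{(\gamma+C)^2}{t_k^2}\right)\E(k).
\]
The product of the first $k$ factors lies between $c^{-1}k^{2\gamma}$ and $ck^{2\gamma}$. Dividing by these products and summing proves \eqref{eq:growth}.

Let $d_l=x_l-x_{l-1}$. As $J_A$ is nonexpansive and $v_l=(1-C/t_{l-1})v_{l-1}+d_l$, we have
\[
\norm{d_{l+1}}\le\norm{\tilde x_{l+1}-\tilde x_l}=\norm{\left(1+\frac\gamma{t_l}\right)d_l-\frac{\gamma(C+1)}{t_lt_{l-1}}v_{l-1}}.
\]
By \eqref{eq:growth}, $\norm{v_l}^2\le c\,\E(m)$ for $m\le l\le k$. Iterating the last inequality and using $a_l=-d_l+\gamma v_{l-1}/t_{l-1}$, we get
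\[
\norm{a_k}\le c\norm{a_j}+\frac ck\sqrt{\E(m)},\qquad m<j\le k.
\]
Squaring and averaging over $j$ gives the first inequality in \eqref{eq:last}. The second follows from \eqref{eq:growth}.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
If $C>r$, then $\norm{a_k}^2\le cR^2k^{2(C-r)-1}$ for all $k\ge1$. For each fixed $A$ and $x_0$, we have $\norm{a_k}^2=o(k^{2(C-r)-1})$.
\end{theorem}
\begin{proof}
The first claim follows from $\norm{a_1}\le R$ and Lemma \ref{lem:growth}. The series $\sum_j j^{-2\gamma}\norm{a_j}^2$ converges by \eqref{eq:growth}. Hence the middle expression in \eqref{eq:last} is $o(k^{2\gamma-1})+O(k^{2\gamma-2})$.
\end{proof}

Next we show that linear operators stay far below this bound. The following lemma will be used again in Section \ref{sec:four}.

\begin{lemma}\label{lem:contract}
Suppose that a formal orbit satisfies $\norm{x_k}\le q\norm{\tilde x_k}$ for all large $k$, where $q<1$. Then $\norm{y_k}=O(k^{-C/2})$ and $\norm{x_k}=O(k^{-1-C/2})$.
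\end{lemma}
\begin{proof}
Let $\Gamma=\gamma/(1-q)$, so that $q(\Gamma+\gamma)<\Gamma$. Suppose that $\norm{y_k}\le Bk^{-C/2}$ and $\norm{x_k}\le\Gamma Bk^{-1-C/2}$ for some large $k$. Then
\[
\norm{x_{k+1}}\le q(\Gamma+\gamma+o(1))Bk^{-1-C/2},\qquad\norm{y_{k+1}}\le\left(1-\frac Ck+O(k^{-2})\right)Bk^{-C/2},
\]
with error terms independent of $B$. So both bounds pass from $k$ to $k+1$ for all $k\ge k_0$, where $k_0$ does not depend on $B$. Choose $B$ so that they hold at $k_0$.
\end{proof}

\begin{proposition}\label{prop:linear}
Let $C>r$ and let the graph of $A$ be a linear subspace. Then $\norm{a_k}^2\le cR^2k^{C-r-1}$. If $\dim\hh<\infty$, then $\{x_k\}$ converges to a point in $\zero(A)$.
\end{proposition}
\begin{proof}
By \eqref{eq:last}, the first claim follows from $\E(k)\le cR^2k^\gamma$. Both $x_k$ and $y_k$ are polynomials in the linear contraction $2J_A-I$, applied to $x_0$. By Proposition \ref{prop:neumann}, it suffices to prove this bound when $\hh=\mathbb C$, $x_0=1$, and $J_A$ is multiplication by a number $\lambda\ne1$ with $|2\lambda-1|\le1$.

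Put $\omega=|1-\lambda|\le1$, so that $|a_k|=\omega|\tilde x_k|$. By \eqref{eq:convex}, the points $x_k$, $y_k$ and $\tilde x_{k+1}$ are convex combinations of $z_0,\dots,z_k$. Hence $|z_k|\le(1+C\omega/r)^k$, and $\E(k)\le c$ for $k\le\lceil1/\omega\rceil$. Now \eqref{eq:growth} gives $\E(k)\le c(1+k\omega)^{2\gamma}$ for all $k$. This is at most $ck^\gamma$ for $1\le k\le k_1:=\lceil4\gamma/\omega^2\rceil$. For $k\ge k_1$,
\[
D_{k+1}\ge\omega^2|\tilde x_{k+1}|^2\ge\frac{2\gamma}{t_k}|x_k|^2-\frac{\gamma^2}{t_k^2}|v_k|^2,
\]
so \eqref{eq:E} yields $\E(k+1)\le(1+c/t_k^2)\E(k)$. Thus $\E(k)\le c\,\E(k_1)\le ck^\gamma$.

For the second claim, the orthogonal complement of the fixed points of a linear contraction is invariant. Hence the orbit stays in $\zero(A)^\perp$. On this subspace $\norm{J_A}<1$, by compactness and the inequality $\norm{J_Ax}^2+\norm{x-J_Ax}^2\le\norm x^2$. Lemma \ref{lem:contract} gives $x_k\to0$.
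\end{proof}

\section{Lower Bounds in Hilbert Spaces}
In this section we show that Theorem \ref{thm:upper} is sharp. For a formal orbit, write
\[
m_{jk}=\inner{a_j-a_k,x_j-x_k}.
\]
These numbers add when two formal orbits are placed in orthogonal spaces. We will use this to repair negative values of $m_{jk}$ with one extra coordinate.

\begin{lemma}\label{lem:scalar}
Let $\alpha_1\ge\alpha_2\ge\dots\ge0$ be summable. Let $\{\eta_k\}$ be the iterates of the formal orbit in $\R$ with residuals $\alpha_k$ and $\eta_0=\frac Cr\sum_k\alpha_k$. Then $\eta_k\ge0$ and
\[
\eta_j-\eta_k\ge\vartheta\,\alpha_j\min(k-j,j),\qquad 1\le j<k,\qquad\text{where }\vartheta=\frac{\gamma e^{-r-1}}{r+1}.
\]
\end{lemma}
\begin{proof}
Put $f_k=-v_k/t_k$. By \eqref{eq:rec}, $f_0=0$ and $(k+r+1)f_{k+1}=kf_k+\alpha_{k+1}$. Induction gives $f_k\ge\alpha_k/(r+1)$ for $k\ge1$. Since $z_k=\frac Cr\sum_{l>k}\alpha_l$, we get $\eta_k=z_k-\frac\gamma rv_k\ge0$. For $l\ge j$ we have $f_{l+1}\ge e^{-(r+1)/j}f_l$, so $f_l\ge e^{-r-1}f_j$ for $j\le l<2j$. Finally, $\eta_l-\eta_{l+1}=\gamma f_l+\alpha_{l+1}\ge\gamma f_l\ge0$. Summing over $j\le l<k$ proves the claim.
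\end{proof}

We now introduce the curves that carry our orbits. For an even integer $n\ge2$ let $\hh_n=\R^{n+1}$, and let $\hh_\infty=\ell^2$. Define unit vectors in these spaces by
\[
\phi_n(\tau)=\left(\binom nl^{1/2}\cos^l\frac\tau{\sqrt n}\,\sin^{n-l}\frac\tau{\sqrt n}\right)_{0\le l\le n},\qquad
\phi_\infty(\tau)=\left(e^{-\tau^2/2}\frac{\tau^l}{\sqrt{l!}}\right)_{l\ge0}.
\]
Up to a rescaling of $\tau$, the second curve is the one in \cite{bauschke26}. We have $\inner{\phi_n(\tau),\phi_n(\tau+\Delta)}=\kappa(\Delta)$, where $\kappa(\Delta)=\cos^n(\Delta/\sqrt n)$ for finite $n$ and $\kappa(\Delta)=e^{-\Delta^2/2}$ for $n=\infty$.

In both cases $\kappa(\Delta)\ge\max(0,1-\Delta^2/2)$. On $[0,\frac\pi2\sqrt n)$, the function $\kappa$ is positive, log-concave and at most $e^{-\Delta^2/2}$. Also $\kappa(\Delta)=\mathbb E\cos(\Delta Z)$, where $Z$ is a normalized sum of $n$ independent signs or a standard Gaussian variable. Since $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$,
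\begin{equation}\label{eq:kernel}
\begin{split}
\kappa(\Delta-\omega)+\kappa(\Delta+\omega)-2\kappa(\Delta)\kappa(\omega)&=2\,\mathrm{Cov}(1-\cos\Delta Z,\,1-\cos\omega Z)\\
&\le2\,\mathbb E[(1-\cos\Delta Z)(1-\cos\omega Z)]\le2\omega^2\min(1,\Delta^2).
\end{split}
\end{equation}

In the next lemma, $\omega_k$ is the speed of the orbit along the curve. The orbit moves fast enough to leave its running average behind, so the repulsion multiplies its norm by about $1+\gamma/k$ at each step. A small part $\mu_k$ of this gain is given up to secure monotonicity.

\begin{lemma}\label{lem:curve}
There is a constant $M$, depending only on $r$ and $C$, with the following property. Let $n$ be even or infinite, and let $M\le K<N\le\infty$. Let $\omega_k$ and $\mu_k$, $K\le k\le N$, be positive and non-increasing, with $k^2\mu_k$ non-decreasing and
\begin{equation}\label{eq:H1}
M\left(\omega_k^2+\frac1{k^2\omega_k}\right)\le\mu_k\le\frac\gamma{2k}.
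\end{equation}
Define $\tau_K=0$, $\rho_K=1$ and
\[
\tau_k=\tau_{k-1}+\omega_k,\qquad\rho_k=\frac{(1+\gamma/t_{k-1})\,\kappa(\omega_k)}{1+\mu_k}\,\rho_{k-1}.
\]
Assume that
\begin{equation}\label{eq:H2}
M\rho_j\omega_j\le\mu_k\rho_k\qquad\text{whenever }\tau_k-\tau_j>\sqrt n.
\end{equation}
Then there is a formal orbit in $\hh_n\times\R$, with iterates $\hat x_k$ and residuals $\hat a_k$, that is admissible up to time $N$. It satisfies $\norm{\hat x_0}\le cK$ and $\inner{\hat a_k,\hat x_k}>0$ for $1\le k\le N$. For $K<k\le N$,
\begin{equation}\label{eq:sizes}
\norm{\hat x_k}=\rho_k,\qquad\tfrac12\rho_k\omega_k\le\norm{\hat a_k}\le3\rho_k\omega_k,\qquad\inner{\hat a_k,\hat x_k}\ge\tfrac12\mu_k\rho_k^2.
\end{equation}
\end{lemma}
\begin{proof}
We take $M$ sufficiently large throughout. The constants $c$ do not depend on it. By \eqref{eq:H1},
\begin{equation}\label{eq:speed}
\frac1{k\omega_k}\le\frac\gamma{2M},\qquad\omega_k^2\le\frac\gamma{2Mk}.
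\end{equation}
For $k\ge K$ we therefore have $\omega_k\le\frac12$, $\mu_k\le1$, $t_{k-1}\ge C$ and $\frac{3\gamma}{4k}\le\frac\gamma{t_{k-1}}\le\omega_k$. Using $\kappa(\omega_k)\ge1-\omega_k^2/2$ and $\log\frac k{k-1}\le\frac2k$, we obtain
\begin{equation}\label{eq:basic}
\rho_j\le\rho_k\le e^{\tau_k},\qquad\log\frac kj\le\frac\gamma M(\tau_k-\tau_j),\qquad K\le j\le k.
\end{equation}
Let $u_k=\phi_n(\tau_k)$. Consider the formal orbit in $\hh_n$ with $x_k=0$ for $k<K$ and $x_k=\rho_ku_k$ for $k\ge K$.

\medskip
Step 1: Estimating the residuals. For $k>K$, \eqref{eq:rec} gives $a_k=\mu_kx_k+h_k-e_k$, where
\[
h_k=(1+\mu_k)\rho_k\left(\frac{u_{k-1}}{\kappa(\omega_k)}-u_k\right),\qquad e_k=\frac\gamma{t_{k-1}}y_{k-1}.
\]
We have $\inner{h_k,x_k}=0$ and $\norm{h_k}^2=(1+\mu_k)^2\rho_k^2(\kappa(\omega_k)^{-2}-1)$. Hence $\rho_k\omega_k\le\norm{h_k}\le\frac52\rho_k\omega_k$.

We can write $y_{k-1}=\sum_{l=K}^{k-2}p_lx_l$ with $0\le p_l\le C/t_l$ and $\sum_lp_l\le1$. Together with the recursion for $y_k$ and $\kappa\ge0$, this gives
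\begin{equation}\label{eq:e1}
\norm{e_k}\le\frac{c\rho_k}k,\qquad\norm{e_{k+1}-e_k}\le\frac{c\rho_k}{k^2},\qquad\inner{e_k,x_j}\ge0\quad\text{for all }j.
\end{equation}
Next we split the sum $\inner{y_{k-1},u_k}=\sum_lp_l\rho_l\kappa(\tau_k-\tau_l)$ into three parts. If $\tau_k-\tau_l>\sqrt n$, then $\rho_l\le c\rho_k/(k\omega_k)$ by \eqref{eq:H2}. For the other indices, $\kappa(\tau_k-\tau_l)\le e^{-(k-l)^2\omega_k^2/2}$. When $l<k/2$, this is at most $c/(k\omega_k)$. When $l\ge k/2$, we use $p_l\le2C/k$ and $\sum_{s\ge1}e^{-s^2\omega_k^2/2}\le2/\omega_k$. Each part is thus at most $c\rho_k/(k\omega_k)$, and
\begin{equation}\label{eq:e2}
\inner{e_k,x_k}\le\frac{c\rho_k^2}{k^2\omega_k}\le\frac cM\mu_k\rho_k^2.
\end{equation}
Also $\norm{\mu_kx_k-e_k}\le c\rho_k/k\le\frac cM\rho_k\omega_k$. Hence $x_k$ and $a_k$ satisfy the relations \eqref{eq:sizes}.

\medskip
Step 2: Proving $m_{jk}\ge0$ for $K<j<k$. Let $\Delta=\tau_k-\tau_j$. If $\Delta>\sqrt n$, then Step 1 and \eqref{eq:H2} give
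\[
m_{jk}\ge\tfrac12\mu_k\rho_k^2-6\omega_j\rho_j\rho_k\ge0.
\]
Now let $\Delta\le\sqrt n$. We have
\[
\frac{\inner{h_k,x_j}+\inner{h_j,x_k}}{\rho_j\rho_k}=(1+\mu_k)\left(\frac{\kappa(\Delta-\omega_k)}{\kappa(\omega_k)}-\kappa(\Delta)\right)+(1+\mu_j)\left(\frac{\kappa(\Delta+\omega_j)}{\kappa(\omega_j)}-\kappa(\Delta)\right).
\]
By log-concavity, $\kappa(\Delta+\omega)/\kappa(\omega)$ is non-increasing in $\omega\in[0,\frac12]$. So the second summand is non-positive, and it can only increase when $(\mu_j,\omega_j)$ is replaced by $(\mu_k,\omega_k)$. Then \eqref{eq:kernel} and \eqref{eq:H1} yield
\begin{equation}\label{eq:h}
\inner{h_k-h_j,x_k-x_j}\ge-\frac cM\mu_k\rho_k^2\min(1,\Delta^2).
\end{equation}

Suppose first that $\Delta\le1$. Then $k\le2j$ by \eqref{eq:basic}, and $k-j\le\Delta/\omega_k$. By the monotonicity of $k^2\mu_k$ and by \eqref{eq:H1}, \eqref{eq:speed} and \eqref{eq:e1},
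\[
0\le\mu_j-\mu_k\le6\mu_k\frac{k-j}k\le\frac cM\mu_k\Delta,\qquad\norm{e_k-e_j}\le\frac{c\rho_k\Delta}{k^2\omega_k}\le\frac cM\mu_k\rho_k\Delta.
\]
On the other hand, $\norm{x_k-x_j}\ge\rho_k\sqrt{1-\kappa(\Delta)^2}\ge\rho_k\Delta/2$. Write $\mu_kx_k-\mu_jx_j=\mu_k(x_k-x_j)-(\mu_j-\mu_k)x_j$. With \eqref{eq:h}, we obtain
\[
m_{jk}\ge\left(1-\frac cM\right)\mu_k\norm{x_k-x_j}^2\ge0.
\]

Suppose next that $1<\Delta\le\sqrt n$, and put $P=\mu_j\rho_j^2+\mu_k\rho_k^2$. Since $\mu_j+\mu_k\le2\frac kj\sqrt{\mu_j\mu_k}$, \eqref{eq:basic} gives
\[
(\mu_j+\mu_k)\inner{x_j,x_k}\le\frac kj\kappa(\Delta)P\le e^{\gamma\Delta/M-\Delta^2/2}P\le e^{-1/4}P.
\]
Also $\inner{e_k-e_j,x_k-x_j}\le\frac cMP$ by \eqref{eq:e1} and \eqref{eq:e2}. With \eqref{eq:h}, we get $m_{jk}\ge(1-e^{-1/4}-c/M)P\ge0$.

\medskip
Step 3: Repairing the index $K$. We have $(x_j,a_j)=(0,0)$ for $1\le j<K$, and $a_K=-x_K$. So $m_{jK}=\inner{a_K,x_K}=-1$. For $k>K$,
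\[
m_{Kk}\ge\inner{a_k,x_k}-\inner{a_k,x_K}-1.
\]
If $\tau_k\le\sqrt n$, then $a_k=(1+\gamma/t_{k-1})x_{k-1}-x_k-e_k$ gives
\[
\inner{a_k,x_K}\le2\rho_{k-1}\kappa(\tau_{k-1})\le2e^{\tau_{k-1}-\tau_{k-1}^2/2}<4.
\]
Otherwise $\norm{a_k}\le3\rho_k\omega_K\le\inner{a_k,x_k}$, by \eqref{eq:H2} with $j=K$. In both cases $m_{Kk}\ge-5$.

Let $B=\sqrt{5/\vartheta}$. Apply Lemma \ref{lem:scalar} with $\alpha_k=2B$ for $k<K$, $\alpha_K=B$ and $\alpha_k=0$ for $k>K$. The products $(\alpha_j-\alpha_k)(\eta_j-\eta_k)$ are non-negative, and they are at least $5$ when exactly one of $j,k$ equals $K$. Also $\alpha_k\eta_k\ge5$ for $1\le k\le K$, and $\eta_0\le cK$. Thus $\hat x_k=(x_k,\eta_k)$ and $\hat a_k=(a_k,\alpha_k)$ have all the required properties.
\end{proof}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $\hh$ be infinite-dimensional and let $C>r$.
\begin{enumerate}
\item[(i)] For every sufficiently large $N$, there are $A$ and $x_0$ with $R>0$ and $\norm{a_N}^2\ge c^{-1}R^2N^{2(C-r)-1}$.
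\item[(ii)] There are $A$ and $x_0$ such that, for all large $k$,
\[
\norm{x_k}\ge c^{-1}k^{C-r},\qquad\norm{a_k}^2\ge c^{-1}\frac{k^{2(C-r)-1}}{\log^2k}.
\]
\end{enumerate}
Consequently, for $r,C>0$, we have $a_k\to0$ for all $A$ and $x_0$ if and only if $C\le r+\frac12$.
\end{theorem}
\begin{proof}
Identify $\hh_\infty\times\R$ with a subspace of $\hh$ and apply Lemma \ref{lem:curve} with $n=\infty$, so that \eqref{eq:H2} is vacuous. Since $-\log\kappa(\omega_k)\le\mu_k$,
\[
\rho_k\ge c^{-1}(k/K)^\gamma\exp\Big(-2\sum_{l=K+1}^k\mu_l\Big).
\]
For (i), take
\[
\omega_k=k^{-3/4}+\sqrt{\frac\gamma{8MN}},\qquad\mu_k=k^{-9/8}+\frac\gamma{4N}.
\]
The left side of \eqref{eq:H1} is at most $2Mk^{-3/2}+Mk^{-5/4}+\frac\gamma{4N}$. So the hypotheses hold for $K\le k\le N$, with $K$ depending only on $r$ and $C$. As $\sum_{l\le N}\mu_l\le c$, we get $\norm{\hat a_N}\ge c^{-1}N^{\gamma-1/2}$, while $0<R\le\norm{\hat x_0}\le c$.

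For (ii), take $N=\infty$, $\omega_k=k^{-1/2}(\log k)^{-1}$ and $\mu_k=k^{-1}(\log k)^{-3/2}$. The hypotheses hold for large $K$, and $\sum\mu_k<\infty$. The claim follows from \eqref{eq:sizes}.

The last statement follows from (ii), Theorem \ref{thm:upper} and Proposition \ref{prop:small}.
\end{proof}

\section{Finite-Dimensional Spaces}
The example in Theorem \ref{thm:lower}(i) spans a finite-dimensional space for each $N$. Hence no bound that is independent of the dimension can improve on Theorem \ref{thm:upper}. Nevertheless, the residual of each fixed finite-dimensional problem tends to zero in a strictly larger range of $C$.

\subsection{Convergence of the Residual}
We need a Lyapunov function whose growth is controlled by the distance to the whole solution set. Let $\delta_k=\dist(x_k,\zero(A))$ and define
\[
\Sigma_{k,m}=\sum_{l=k}^{m-1}\frac\gamma{t_l}\norm{v_l},\qquad s_k=\sup_{m\ge k}\big(\norm{x_m-y_k}-\Sigma_{k,m}\big),\qquad\F(k)=\norm{y_k}+\frac Crs_k.
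\]

\begin{lemma}\label{lem:drift}
For the SPPA we have $\norm{x_k}\le\F(k)$ and $c^{-1}\E(k)\le\F(k)^2\le c\,\E(k)$. For $k\ge C$,
\[
\F(k+1)\le\F(k)+\frac{2C^2}{rt_k}\delta_k.
\]
\end{lemma}
\begin{proof}
For $p\in\zero(A)$, nonexpansiveness gives $\norm{x_{l+1}-p}\le\norm{x_l-p}+\frac\gamma{t_l}\norm{v_l}$. Taking the zero nearest to $x_k$, we get $\norm{x_m-x_k}\le2\delta_k+\Sigma_{k,m}$ for $m\ge k$. Therefore
\[
\norm{v_k}\le s_k\le\norm{v_k}+2\delta_k.
\]
As $\delta_k\le\norm{x_k}$ and $C>r$, this proves the first two claims.

For $k\ge C$, the point $y_{k+1}$ is a convex combination of $y_k$ and $x_k$. So for $m>k$,
\[
\norm{x_m-y_{k+1}}\le\left(1-\frac C{t_k}\right)s_k+\frac{2C}{t_k}\delta_k+\frac\gamma{t_k}\norm{v_k}+\Sigma_{k+1,m}.
\]
Hence $s_{k+1}\le(1-r/t_k)s_k+2C\delta_k/t_k$. Multiply by $C/r$ and add $\norm{y_{k+1}}\le\norm{y_k}+Cs_k/t_k$.
\end{proof}

\begin{lemma}\label{lem:error}
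Let $\dim\hh<\infty$ and $0\in\zero(A)$. For every $\varepsilon>0$ there is $B$ such that
\[
\dist(x,\zero(A))\le\varepsilon\norm x+B\left(1+2\inner{a,x}+\norm a^2\right)\qquad\text{whenever }a\in A(x).
\]
\end{lemma}
\begin{proof}
Suppose that for each integer $l\ge1$ the inequality with $B=l$ fails for some $p_l$ and $b_l\in A(p_l)$. Since $\dist(p_l,\zero(A))\le\norm{p_l}$ and $\inner{b_l,p_l}\ge0$, we have $\norm{p_l}\to\infty$, and both $\inner{b_l,p_l}$ and $\norm{b_l}$ are $o(\norm{p_l})$. Pass to a subsequence with $p_l/\norm{p_l}\to e$.

Let $b\in A(p)$. Dividing $\inner{b_l-b,p_l-p}\ge0$ by $\norm{p_l}$ and passing to the limit gives $\inner{b,e}\le0$. Thus $\inner{b,p-\lambda e}\ge0$ for all $\lambda\ge0$. By maximality, $\lambda e\in\zero(A)$. Taking $\lambda=\norm{p_l}$ gives $\dist(p_l,\zero(A))=o(\norm{p_l})$, a contradiction.
\end{proof}

\begin{theorem}[Finite-Dimensional Convergence]\label{thm:finite}
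Let $\dim\hh<\infty$ and $r<C\le r+1$. For every $A$, $x_0$ and $\varepsilon>0$,
\[
\norm{x_k}=O(k^\varepsilon),\qquad\norm{a_k}^2=O(k^{-1+\varepsilon}),
\]
with constants that may depend on the problem. If $\zero(A)$ is bounded, then $\dist(x_k,\zero(A))\to0$.
\end{theorem}
\begin{proof}
Let $m\ge C$. By Lemmas \ref{lem:drift} and \ref{lem:error}, there is $B$, independent of $m$, such that
\[
\F(k+1)\le\left(1+\frac\varepsilon m\right)\F(k)+\frac Bm(1+D_k),\qquad m<k<2m.
\]
Also $\F(m+1)\le(1+c/m)\F(m)$, because $\delta_m\le\F(m)$. With $\overline D_m=\frac1m\sum_{k=m+1}^{2m}D_k$, we obtain
\[
\F(2m)\le e^\varepsilon\left[\left(1+\frac cm\right)\F(m)+B+B\overline D_m\right].
\]
Inequality \eqref{eq:growth} bounds $\overline D_m$ in two ways. First, $\overline D_m\le c\,\F(m)^2/m$. Second, $\sum_kk^{-2\gamma}D_k$ converges, so $\overline D_m=o(m^{2\gamma-1})$, which is $o(m)$ because $\gamma\le1$. The geometric mean of these bounds gives $\overline D_m\le o(1)\F(m)$. Therefore
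\[
\F(2m)\le e^{2\varepsilon}\F(m)+e^\varepsilon B\qquad\text{for all large }m.
\]
It follows that $\F(2^l)=O(e^{2\varepsilon l})$, and \eqref{eq:growth} gives $\E(k)=O(k^{6\varepsilon})$. Since $\varepsilon$ is arbitrary, this and \eqref{eq:last} prove both rates.

If $\zero(A)$ is bounded, Lemma \ref{lem:error} with $\varepsilon=\frac12$ gives $\norm{x_k}\le B'(1+\norm{a_k}\norm{x_k}+\norm{a_k}^2)$ for some $B'$. As $a_k\to0$, the sequence $\{x_k\}$ is bounded. All its cluster points are zeros by Proposition \ref{prop:closed}.
\end{proof}

\subsection{Divergent Example with a Unique Solution}
For finite $n$ the curve $\phi_n$ is periodic, so the orbit of Lemma \ref{lem:curve} returns to directions it has already visited. Condition \eqref{eq:H2} asks that it has grown enough in the meantime. This can be arranged when the growth is faster than linear.

\begin{theorem}[Finite-Dimensional Divergence]\label{thm:divergent}
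Let $C>r+1$ and $1<\sigma<C-r$. There are a dimension $d$, a maximally monotone operator $A$ on $\R^d$ with $\zero(A)=\{0\}$, and a point $x_0$ such that
\[
\liminf_{k\to\infty}k^{-\sigma}\norm{x_k}>0,\qquad\liminf_{k\to\infty}k^{1-\sigma}\norm{a_k}>0.
\]
\end{theorem}
\begin{proof}
By increasing $\sigma$, we may assume $\sigma\ge\gamma/2$. In Lemma \ref{lem:curve} take
\[
N=\infty,\qquad\mu_k=\frac{\gamma-\sigma}k,\qquad\omega_k=\frac Wk,\qquad W=\frac{2M}{\gamma-\sigma}.
\]
Then \eqref{eq:H1} holds for a large $K$ that does not depend on $n$. Since $1-\omega_k^2/2\le\kappa(\omega_k)\le1$, we have $\rho_k/\rho_{k-1}=1+\sigma/k+O(k^{-2})$ uniformly in $n$. Hence $\rho_k/k^\sigma$ lies between two positive constants independent of $n$.

If $\tau_k-\tau_j>\sqrt n$, then $W\log(k/j)>\sqrt n$. So, with $B$ independent of $n$,
\[
\frac{\rho_j\omega_j}{\mu_k\rho_k}\le B\left(\frac jk\right)^{\sigma-1}\le Be^{-(\sigma-1)\sqrt n/W}.
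\]
Thus \eqref{eq:H2} holds for a sufficiently large even $n$. Lemma \ref{lem:curve} gives an admissible orbit in $\R^{n+2}$ with the stated growth.

It remains to make the zero unique. Each $\inner{\hat a_k,\hat x_k}$ is positive, and by \eqref{eq:sizes} these numbers grow at least like $k^{2\sigma-1}$, while $\norm{\hat a_k}+\norm{\hat x_k}=O(k^\sigma)$. So there is $\varepsilon>0$ with $\inner{\hat a_k,\hat x_k}\ge\varepsilon(\norm{\hat a_k}+\norm{\hat x_k})$ for all $k\ge1$. We may therefore add all pairs $(p,p)$ with $\norm p\le\varepsilon$ to the monotone set before applying Proposition \ref{prop:extension}. Any zero $x$ of the extension satisfies $\inner{p,p-x}\ge0$ for these $p$. Taking for $p$ a small positive multiple of $x$ shows that $x=0$.
\end{proof}

\subsection{Four-Dimensional Example}\label{sec:four}
Finally, we show that the bound $\norm{x_k}=O(k^\varepsilon)$ in Theorem \ref{thm:finite} cannot be replaced by boundedness. We work first in $\mathbb C\times\R$. A prime denotes the component in $\mathbb C$, and we write $x_k=(x_k',\xi_k)$. For an integer $n\ge1$ and $\ell,\omega\in(0,1]$, let
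\[
Q_{n,\ell}=\{(w,\xi):|w|\le\ell\min(1,\xi/n)\},\qquad A_{n,\ell,\omega}(w,\xi)=(\ii\omega w,0)+N_{Q_{n,\ell}}(w,\xi),
\]
where $N_Q$ is the normal cone of $Q$. The set $Q_{n,\ell}$ is a cone below height $n$ and a cylinder above it. The operator is maximally monotone, being the sum of a skew linear map and the normal cone of a closed convex set \cite[Corollary 25.5]{bauschke17}. The origin is one of its zeros.

We consider orbits with $\xi_0=1$ in which every step uses one of these operators. Each $Q_{n,\ell}$ has the recession direction $(0,1)$, so the real component of $a_k$ is $-\beta_k$ with $\beta_k\ge0$. By \eqref{eq:rec}, the real component of $v_k$ is non-negative, and
\begin{equation}\label{eq:height}
\xi_{k+1}\ge\xi_k+\beta_{k+1}.
\end{equation}
In particular $\xi_k\ge1$. If $x_k$ is computed with $A_{n,\ell,\omega}$, then
\begin{equation}\label{eq:normal}
a_k'=(\lambda_k+\ii\omega)x_k',\qquad\tilde x_k'=(1+\lambda_k+\ii\omega)x_k',\qquad\lambda_k\ge0.
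\end{equation}
Here $\lambda_k=0$ if $x_k$ is an interior point of $Q_{n,\ell}$, and $\beta_k=\lambda_k|x_k'|\ell/n$ if $\xi_k<n$.

\begin{lemma}\label{lem:stage}
Let such an orbit be given up to time $T\ge0$, with $z_T'\ne0$. Continue it forever with $A_{n,\ell,\omega}$.
\begin{enumerate}
\item[(i)] We have $|x_k'|=O(k^{-1-C/2})$ and $|y_k'|+|z_k'|=O(k^{-C/2})$. Moreover, $z_k'\ne0$ for infinitely many $k$.
\item[(ii)] Suppose also that $T\ge C$ and $|y_T'|,|z_T'|<\ell/n$. Then $|x_k'|,|y_k'|\le\ell$ for all $k\ge T$. If $\omega$ is sufficiently small, then $\xi_k\ge n$ for all large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1: Proving (i). The rates follow from \eqref{eq:normal} and Lemma \ref{lem:contract} with $q=(1+\omega^2)^{-1/2}$. Suppose that $z_k'=0$ for all large $k$. Then $a_k'=0$, and so $x_k'=0$, for all large $k$. If $k\ge T$ and $x_{k+1}'=z_{k+1}'=0$, then \eqref{eq:normal} and \eqref{eq:sppa} give $z_k'=0$ and $kx_k'=0$. Backward induction leads to $z_T'=0$, a contradiction.

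\medskip
Step 2: Showing that the orbit stays away from the axis for a long time. Assume the hypotheses of (ii). The radii $b_k=\ell\min(1,\xi_k/n)$ are non-decreasing and at least $\ell/n$. We have $|x_T'|<\ell/n$ by \eqref{eq:convex}, and $y_{k+1}'$ is a convex combination of $y_k'$ and $x_k'$ for $k\ge T$. Hence
\[
|x_k'|,\ |y_k'|\le b_k\le\ell,\qquad k\ge T.
\]
In the rest of the proof, $\G$ and $D_k$ refer to the components in $\mathbb C$. Put $g=\frac r{2C}|z_T'|^2$.

For $\omega=0$, the continuation has zero residuals. Indeed, $x_k'$ and $y_k'$ then stay on the segment from $y_T'$ to $z_T'$, and both converge to $z_T'$. So $\G(k)\to2g$, and we can fix $T'\ge T$ with $\G(T')>g$. By continuity, this inequality persists for small $\omega>0$.

Let $k>T$. If $x_k$ is a boundary point of $Q_{n,\ell}$, then $|x_k'|=b_k\ge|y_k'|$, so $\G(k)\ge\frac rCb_k^2\ge g$. If it is an interior point, then \eqref{eq:G} gives $\G(k)\ge\G(k-1)-\omega^2\ell^2$. Therefore, for small $\omega$,
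\begin{equation}\label{eq:away}
|x_k'|^2\ge\G(k)\ge g-\omega^{1/2}\ell^2,\qquad T'\le k\le\omega^{-3/2}.
\end{equation}

\medskip
Step 3: Showing that the orbit climbs. Suppose that, along a sequence $\omega\to0$, we have $\xi_k<n$ for all $k$. The symbols $O$ and $o$ now refer to this sequence. By \eqref{eq:height},
\[
\sum_{k>T}\lambda_k|x_k'|\le\frac{n^2}\ell.
\]
Since $D_k=(2\lambda_k+\lambda_k^2+\omega^2)|x_k'|^2$, the sum of $D_k$ over $T<k\le\omega^{-3/2}+1$ is $O(1)$. Also $|\G(k)|\le\ell^2$. As $\gamma>0$, identity \eqref{eq:G} yields
\[
\sum_{T\le k\le\omega^{-3/2}}\frac{|v_k'|^2}{t_k}=O(1).
\]
The number of disjoint windows $[m,2m]$ that fit in $[\omega^{-5/4},\omega^{-3/2}]$ tends to infinity. So one of them contributes $o(1)$ to this sum, and the Cauchy--Schwarz inequality gives $\sum_{k=m}^{2m}|v_k'|/t_k=o(1)$. On this window $y_k'=y_m'+o(1)$ uniformly, and
\begin{equation}\label{eq:window}
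\frac1m\sum_{k=m+1}^{2m}|x_k'-y_m'|=o(1).
\end{equation}
On the other hand, summing the update of $z_k'$ gives
\[
\omega\Big|\sum_{k=m+1}^{2m}x_k'\Big|\le\frac rC|z_m'-z_{2m}'|+\frac{n^2}\ell=O(1).
\]
Because $\omega m\to\infty$, the mean of $x_k'$ over the window is $o(1)$. By \eqref{eq:window}, $y_m'=o(1)$, and hence $\min_{m<k\le2m}|x_k'|=o(1)$. This contradicts \eqref{eq:away}.
\end{proof}

\begin{theorem}[Unbounded Iterates]\label{thm:four}
For every $C>r$, there are a maximally monotone operator $A$ on $\R^4$ with $0\in\zero(A)$ and a point $x_0$ such that the SPPA satisfies $\norm{x_k}\to\infty$.
\end{theorem}
\begin{proof}
Step 1: Constructing an orbit in $\mathbb C\times\R$. Stage $n$ consists of the indices $T_{n-1}<k\le T_n$ and uses $A_{n,\ell_n,\omega_n}$. Start with $T_0=0$, $x_0=(1,1)$ and $\ell_1=\omega_1=1$.

Suppose that stage $n$ has been started with $z_{T_{n-1}}'\ne0$, and that $\xi_k\ge n$ eventually if this stage is continued forever. Both conditions hold for $n=1$. By Lemma \ref{lem:stage}(i), there is $B_n$ such that this continuation satisfies
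\[
|x_k'|\le B_nk^{-1-C/2},\qquad|y_k'|,\ |z_k'|\le B_nk^{-C/2},\qquad k\ge1.
\]
Choose $T=T_n>\max(T_{n-1},C)$ with $z_T'\ne0$ and $\xi_T\ge n$, so large that
\begin{equation}\label{eq:choice}
\ell_{n+1}:=T^{-C/3}\le\ell_n,\qquad B_nT^{-C/2}<\frac{\ell_{n+1}}{n+1},\qquad\vartheta\,T^{C/12}\ge4^{n+1}(1+2\gamma)B_n.
\end{equation}
Lemma \ref{lem:stage}(ii) provides $\omega_{n+1}\in(0,1]$ with which the induction continues. The resulting formal orbit satisfies $\xi_k\to\infty$.

\medskip
Step 2: Bounding the failure of monotonicity. We have $\inner{a_k,x_k}\ge0$ for all $k$, and $m_{jk}\ge0$ when $j$ and $k$ belong to the same stage. Now let $j$ belong to stage $n$ and let $k>T=T_n$.

The sets $Q_{n,\ell_n}$ decrease with $n$, so $x_k\in Q_{n,\ell_n}$ and $\inner{a_j,x_j-x_k}\ge-|x_j'||x_k'|$. Each of these sets contains $(0,\xi_j)$, so $\inner{a_k,x_k-x_j}\ge-|a_k'||x_j'|$. By \eqref{eq:normal}, both $|x_k'|$ and $|a_k'|$ are at most $|\tilde x_k'|$. Thus $m_{jk}\ge-2|x_j'||\tilde x_k'|$.

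For all $l\ge T$ we have $|x_l'|,|y_l'|\le\ell_{n+1}$, and therefore
\[
|x_{l+1}'|\le|\tilde x_{l+1}'|\le|x_l'|+\frac{2\gamma\ell_{n+1}}T.
\]
Since $|x_T'|\le\ell_{n+1}/T$ by \eqref{eq:choice}, it follows that $|\tilde x_k'|\le(1+2\gamma)\ell_{n+1}\min(k-T,T)/T$. Hence
\begin{equation}\label{eq:deficit}
m_{jk}\ge-2(1+2\gamma)B_n\,j^{-1-C/2}\,T^{-1-C/3}\min(k-T,T).
\end{equation}

\medskip
Step 3: Adding the fourth coordinate. Apply Lemma \ref{lem:scalar} with $\alpha_k=2^{-n}k^{-1-C/4}$ for $k$ in stage $n$. The products $\alpha_k\eta_k$ and $(\alpha_j-\alpha_k)(\eta_j-\eta_k)$ are all non-negative. For $j$ in stage $n$ and $k>T=T_n$, we have $\alpha_j-\alpha_k\ge\alpha_j/2$ and $\eta_j-\eta_k\ge\eta_T-\eta_k$. So
\[
(\alpha_j-\alpha_k)(\eta_j-\eta_k)\ge\frac\vartheta2\,4^{-n}j^{-1-C/4}\,T^{-1-C/4}\min(k-T,T).
\]
By the last condition in \eqref{eq:choice}, this compensates for \eqref{eq:deficit}. The formal orbit $(x_k,\eta_k)$ in $\mathbb C\times\R\times\R\cong\R^4$ is therefore admissible for all time, and its norm is at least $\xi_k\to\infty$.
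\end{proof}

\section{Conclusion and Discussion}
We have found the exact values of $C$ at which three guarantees of the SPPA fail. Boundedness of the iterates is lost above $C=r$, already in dimension four. Convergence of the residual is lost above $C=r+\frac12$ in infinite-dimensional spaces, and above $C=r+1$ in the class of all finite-dimensional spaces. By Proposition \ref{prop:linear}, linear operators can produce neither the finite-dimensional examples nor the worst-case order $k^{2(C-r)-1}$.

For $r=2$, the thresholds are $2$, $5/2$ and $3$. The values $C=10$ and $C=20$ in the LASSO experiment of \cite{yuan23} exceed all of them. Any convergence theorem for these values must therefore use more than monotonicity, finite dimension and uniqueness of the solution.

Several questions remain open. Our operators are obtained by extension and are not claimed to be polyhedral, so it would be useful to know whether polyhedral problems such as LASSO allow every $C$. The dimension in Theorem \ref{thm:divergent} grows as $C$ decreases to $r+1$, and we do not know the residual threshold in a fixed dimension. We also do not know whether dimension four is the smallest possible in Theorem \ref{thm:four}.

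\end{document}
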